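# A LEXICOGRAPHIC PROOF OF THE LOCATION FORMULATION OF CHOICE RULES WITH SIZE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

Alfandari's choice rule selects at most $p$ alternatives from a finite set equipped with a reflexive valued preference relation. His main result is that the rule is computed by a $p$-center, a set covering and a $p$-median problem, solved in this order.

We replace the separate analyses of these three problems by one observation: the rule and the three-step process minimize the same vector lexicographically.

We also give short proofs of two properties of the selected set. It contains no dominated alternative when the relation satisfies two conditions of compatibility with dominance. It is interior stable at the optimal score level when the relation is min-transitive.

**Key-Words:** Fuzzy preferences, Lexicographic optimization, Location, Multiple Criteria Decision Aid

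**JEL Classification:** C44

## 1 Introduction

Outranking methods for Multiple Criteria Decision Making compare the alternatives of a finite set $X=\{a_1,\dots,a_n\}$ two at a time [10]. The outcome is a valued relation $R:X\times X\to[0,1]$, where $R(a_i,a_j)$ measures how credible it is that $a_i$ is at least as good as $a_j$. A choice rule then extracts a subset of $X$. Throughout, we assume that $R$ is reflexive, i.e., $R(a_i,a_i)=1$ for all $i$. Any further assumption is stated where it is used.

Some choice rules score alternatives individually, as does the Min in Favor rule [3]. Others look for a subset with a structural property, such as a kernel [6, 10]. Alfandari [1] combined the two ideas in a rule $C_p$ that scores subsets and selects at most $p$ alternatives. His main result [1, Proposition 3] computes $C_p$ by means of three location models: $p$-center [4], set covering [11] and $p$-median [4, 9].

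The proof in [1] is the only one we know of. It is elementary, and treats the three models separately, identifying each objective with one clause of the rule. It takes as known the passage from integer programs to optimization over subsets. Our proof treats the three models together. They share their assignment constraints, and for a given set of facilities one assignment is best for all three objectives. This single fact gives both the passage to subsets and the identification with the rule.

The rule, the three-step process and the distance $1-R$ are due to Alfandari. Nearest-facility assignment is standard in location theory. So is the combination of center and median objectives, either by bounding one of them (Halpern [5]) or by ordering them lexicographically (see Ogryczak [7, 8]). Our contribution is the shorter argument obtained by applying these ideas to $C_p$. No result of [1] or of these works is used in the proofs.

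Section 2 recalls how $R$ extends to subsets. Section 3 defines the rule and proves the main result. Section 4 deals with dominated alternatives and interior stability, and section 5 concludes.

## 2 Preferences between subsets

The definitions of sections 2, 3.1 and 3.2 are those of [1]. The letter $A$ always denotes a nonempty subset of $X$.

A set $A$ *absorbs* a set $B$ when each member of $B$ is outranked by some member of $A$. Credibilities of conjunctions are evaluated by $\min$, and those of disjunctions by $\max$. The credibility of absorption is thus as follows.

**Definition 1.** For $a_j\in X$ and $B\subseteq X$,
$$R(A,a_j)=\max_{a_i\in A}R(a_i,a_j),\qquad R(A,B)=\min_{a_j\in B}R(A,a_j),$$
an empty minimum being equal to 1.

By reflexivity, $R(A,a_j)=1$ for $a_j\in A$.

## 3 The choice rule and its computation

### 3.1 Scores of a subset

The score of $A$ is the credibility that it absorbs every subset of $X$:
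$$score(A)=\min_{B\subseteq X}R(A,B)=\min_{a_j\in X}R(A,a_j).$$
Ties are broken by the total credibility with which the rejected alternatives are absorbed:
$$\Sigma_R(A)=\sum_{a_j\notin A}R(A,a_j).$$

### 3.2 The rule $C_p$

Fix $p\in\{1,\dots,n\}$. For $q\ge1$, let $\sigma(q)=\max\{score(A):|A|\le q\}$. The value $\sigma(0)$ is not specified in [1]. We take $\sigma(0)=-\infty$, so that singletons always satisfy (b) below.

**Definition 2.** A set $A$ is a *$C_p$-choice* if

- (a) $|A|\le p$ and $score(A)=\sigma(p)$;
- (b) $\sigma(|A|-1)<\sigma(p)$;
- (c) $\Sigma_R(A)$ is maximum among the sets satisfying (a) and (b).

### 3.3 Computation by location models

Take $X$ both as the set of customers and as the set of possible sites, with distances $d_{ij}=1-R(a_i,a_j)$. The variable $y_i$ indicates that $a_i$ is selected, and $x_{ij}$ that $a_j$ is assigned to $a_i$. All three models contain the constraints
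$$\sum_i x_{ij}=1,\qquad x_{ij}\le y_i,\qquad x_{ij},y_i\in\{0,1\}\qquad(1\le i,j\le n).\tag{1}$$
Write $e_j=\sum_i d_{ij}x_{ij}$ for the distance at which $a_j$ is served. The process of [1] is the following.

1. (*$p$-center*) Minimize $\delta$ subject to (1), $\sum_i y_i\le p$, and $e_j\le\delta$ for all $j$. Call the optimum $\delta(p)$.
2. (*Set covering*) Minimize $\sum_i y_i$ subject to (1) and $e_j\le\delta(p)$ for all $j$. Call the optimum $p^*$.
3. (*$p$-median*) Minimize $\sum_j e_j$ subject to (1), $\sum_i y_i=p^*$, and $e_j\le\delta(p)$ for all $j$. Return $\{a_i:y_i=1\}$.

In [1], the last constraint of step 3 is imposed by omitting the variables $x_{ij}$ with $d_{ij}>\delta(p)$, which is equivalent under (1).

**Proposition 1 (main result).** *For every reflexive valued relation $R$ and every $p\in\{1,\dots,n\}$, the sets that the process can return are exactly the $C_p$-choices. They are the lexicographic minimizers, subject to $|A|\le p$, of*
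$$c(A)=\bigl(\,1-score(A),\ \ |A|,\ \ n-|A|-\Sigma_R(A)\,\bigr).\tag{2}$$

**Proof.** A solution of (1) is a set $A=\{a_i:y_i=1\}$ together with an assignment of each $a_j$ to a member of $A$. Give it the cost
$$\Bigl(\max_j e_j,\ \ |A|,\ \ \sum_j e_j\Bigr).\tag{3}$$
The three steps minimize these coordinates in turn, so the process minimizes (3) lexicographically subject to $|A|\le p$. (This bound need not be repeated after step 1: an optimum of step 1 is feasible in step 2, so $p^*\le p$.)

For fixed $A$, assigning each $a_j$ to a nearest member of $A$ minimizes all the $e_j$ at once. It gives $e_j=1-R(A,a_j)$, which is zero for $a_j\in A$, and so turns (3) into (2). Hence the process returns exactly the lexicographic minimizers of $c$ subject to $|A|\le p$.

Minimizing the first coordinate of $c$ is (a). Minimizing the second then means that no smaller set reaches $\sigma(p)$, which is (b). The size being now fixed, minimizing the third is (c). $\square$

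In particular, $C_p$-choices exist, they all have $p^*$ elements, and $\delta(p)=1-\sigma(p)$.

## 4 On dominance and interior stability in the selected set

This section is not needed for the main result. It gives short proofs of the two positive results by which [1] compares $C_p$ with kernel methods.

### 4.1 Dominated alternatives

Let $\Delta$ be a strict partial order on $X$, for instance Pareto dominance on the criteria. An alternative $b$ is *dominated* if $a\,\Delta\,b$ for some $a$. The next statement corresponds to [1, Proposition 5(ii)].

**Proposition 2.** *Assume that*

- *(i) if $a\,\Delta\,b$, then $R(a,z)\ge R(b,z)$ for all $z\in X$;*
- *(ii) if $a$ is not dominated, then $R(z,a)<1$ for all $z\ne a$.*

*Then no $C_p$-choice contains a dominated alternative.*

**Proof.** Suppose that a $C_p$-choice $A$ contains a dominated $b$. Since $X$ is finite, some non-dominated $a$ satisfies $a\,\Delta\,b$. Put $B=(A\setminus\{b\})\cup\{a\}$. Then $|B|\le|A|$, and $R(B,z)\ge R(A,z)$ for all $z$ by (i). The third coordinate of $c(A)$ equals $\sum_{z\in X}(1-R(A,z))$, so no coordinate of $c$ increases from $A$ to $B$.

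If $a\in A$, the second coordinate decreases strictly. If $a\notin A$, the third does, since $R(B,a)=1>R(A,a)$ by (ii). Both cases contradict Proposition 1. $\square$

**Remark 1.** Assumption (ii) is condition (27) of [1]. Assumption (i) is used in the proof given there, although it is absent from the statement. It cannot be dropped. Take $X=\{a,b\}$ with $a\,\Delta\,b$, $R(a,b)=R(b,a)=0$ and $p=2$. Then (ii) holds, but the only $C_2$-choice is $X$.

### 4.2 Interior stability under min-transitivity

The relation $R$ is *min-transitive* if $R(a,z)\ge\min(R(a,b),R(b,z))$ for all $a,b,z\in X$. The next statement is [1, Proposition 7], which is obtained there through an auxiliary proposition. It suffices to use the classical argument that a minimal absorbing set of a transitive digraph is a kernel (see Berge [2]).

**Proposition 3.** *If $R$ is min-transitive, every $C_p$-choice $A$ is interior stable in the $\sigma(p)$-cut, i.e., $R(a,b)<\sigma(p)$ for all distinct $a,b\in A$.*

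**Proof.** Suppose that $R(a,b)\ge\sigma(p)$ for distinct $a,b\in A$. By min-transitivity, every $z\in X$ with $R(b,z)\ge\sigma(p)$ also satisfies $R(a,z)\ge\sigma(p)$. Hence $score(A\setminus\{b\})\ge\sigma(p)$, contrary to (b). $\square$

## 5 Conclusion

For any reflexive valued relation, the rule $C_p$ and Alfandari's sequence of location problems are two descriptions of the lexicographic minimization of (2). One nearest-assignment argument therefore proves that they select the same sets. Under the assumptions of section 4, the exclusion of dominated alternatives and interior stability each follow from replacing or deleting a single alternative.
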